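# GENERIC STABILITY, OPTIMALITY CONDITIONS AND DUALITY FOR ROBUST BI-LEVEL PROGRAMS WITH A DEFINABLE OR SMOOTH FULLY CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for bi-level programs rest on regularity assumptions that often fail. We study a robust bi-level model whose lower level is convex jointly in the variables of both players, has bounded decisions, and is feasible near the leader's compact feasible set. Its data are either definable in an o-minimal structure (for example, non-smooth and semialgebraic), or $C^\infty$ with a Slater point. We prove that almost every linear perturbation of the follower's objective gives a unique, $\frac12$-Hölder response with uniform quadratic growth *at all leader decisions simultaneously*. The exceptional perturbations do not depend on the leader's objective or uncertainty sets. Outside them we obtain a KKT type condition, sufficient conditions and a sharp duality rate, with no qualification of the value function constraint. For definable data we also prove a tail bound, of optimal order, for the condition number. As an application, robust bi-level linear programs with ellipsoidal lower-level uncertainty and a uniform Slater condition are $\exists\mathbb R$-hard to approximate. Yet after an exponentially small random perturbation of the follower's cost, they reduce in polynomial time, with high probability and exponentially small error, to ordinary bi-level linear programs.

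**Mathematics Subject Classification.** 90C17, 90C26, 90C31, 90C46, 03C64.

**Keywords.** Robust counterpart, fully convex lower level, genericity, quadratic growth, optimality conditions, smoothed analysis.

## Introduction

In a bi-level programming problem (BLPP), a leader chooses $x$ and a follower answers with a solution $y$ of a problem depending on $x$. The follower may have several answers, the answer may jump, and an almost optimal answer may be far from every optimal one. Much of the theory therefore assumes some lower-level regularity. It is important to know whether such assumptions hold for typical problems.

For the optimal value reformulation, the usual assumption is the partial calmness of Ye and Zhu [25]. Henrion and Surowiec [10] showed that it is very restrictive for smooth convex followers. Kohli [16] used an Abadie type condition instead. Saini, Kailey and Ahmad [20] carried this approach over to a model with uncertain upper-level constraints and a fully convex lower level. Under their robust constraint qualification (RCQ), they obtained necessary conditions and Mond-Weir duality, and they asked for sufficient conditions and algorithms. However, RCQ can fail for a whole interval of costs of a strongly convex quadratic follower (Example 4.3).

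For a single optimization problem, regularity is generic. This was shown by Spingarn and Rockafellar [21] for smooth data, and by Bolte *et al.* [6] and Drusvyatskiy *et al.* [9] for semialgebraic data. Applied to a follower, such theorems give regularity at *almost every* $x$; see also [14]. This is not enough, because the leader can choose an exceptional $x$. Bolte *et al.* [7] point out the lack of a generic qualification for BLPPs and prove a piecewise substitute. Jiang *et al.* [13] derive uniform quadratic growth from the classical regularity conditions imposed at every $x$, and show that this requirement is not prevalent.

We show that under the full convexity assumed in [20], "almost every $x$" can be replaced by "every $x$". Under the boundedness and feasibility assumptions of Section 2, the results are as follows.

- For a definable follower, or a $C^\infty$ follower with a Slater point, almost every cost vector satisfies one growth inequality at all leader decisions (Theorem 3.1). In the definable case, its constant exceeds $t$ with probability $O(t^{-1/2})$.
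- This inequality makes the optimistic and pessimistic problems coincide, and turns both into an unconstrained Lipschitz problem (Theorem 3.4). Optimality conditions and a duality rate follow (Sections 4 and 5).
- For ellipsoidal uncertainty with a uniform Slater condition, the tail bound separates worst-case from smoothed complexity, unless $\mathrm{NP}=\exists\mathbb R$ (Theorem 6.1).

Two special cases of uniqueness are familiar. A generic cost gives a linear program at most one solution for every right-hand side. For semidefinite programs with dual attainment, the transversality theory of [2] gives the same conclusion. Ioffe's Sard theorem [11] is also related, but the metric regularity it provides for the follower's optimality system allows $x$ to move when the cost changes. Our proof borrows from quantitative Sard theory [26] the idea of following a curve of worst points. Lemma 3.3 then uses joint convexity to pass from this curve to a fixed leader decision. To our knowledge, Theorems 3.1 and 6.1 are new.

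Section 1 collects the tools, and Section 2 describes the model. Section 3 proves the main theorem and shows its limits. Sections 4 and 5 treat optimality conditions and duality, and Section 6 treats ellipsoidal uncertainty. Sections 7 and 8 contain conclusions and open questions.

## 1. Preliminaries

The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$-th coordinate vector. The symbols $\partial$ and $N$ denote the limiting subdifferential and normal cone [18], which agree with those of convex analysis in the convex case. The tangent cone $T(H,w)$ consists of the limits of $(w_k-w)/t_k$ with $w_k\in H$ and $t_k\downarrow0$.

**Definition 1.1.** [18] The second-order subdifferential of $h$ at $w$ for $v\in\partial h(w)$ is
$$\partial^2h(w\,|\,v)(d)=\{\xi:\ (\xi,-d)\in N(\operatorname{gph}\partial h,(w,v))\}.$$

"Definable" refers to a fixed o-minimal expansion of the real field. The reader may think of semialgebraic sets and functions. We use three standard facts [22], in which single points count as intervals.

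- Sets described by first-order formulas in definable data are definable.
- A definable null set in $\mathbb R^m$ has a closure of dimension less than $m$.
- For a definable family of functions $\mathbb R\to\mathbb R$, there is $\Delta$ such that each member is monotone on each part of some partition of $\mathbb R$ into at most $\Delta$ intervals. Likewise, the members of a definable family of subsets of $\mathbb R$ are unions of boundedly many intervals.

The next lemma is a consequence of effective quantifier elimination.

**Lemma 1.2.** [3, Theorem 14.16] *Let a subset of $\mathbb R$ be defined by a prenex formula with $\omega$ quantifier blocks of at most $n_0$ variables each, involving $s_0$ real polynomials of degree at most $d_0$, where $n_0,s_0,d_0\ge2$. Then it is a union of at most $(s_0d_0)^{n_0^{A}}$ intervals, where $A$ depends only on $\omega$.*

We also need the Hardy–Littlewood inequality in the following form.

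**Lemma 1.3.** *Let $u:\mathbb R\to\mathbb R^k$ have total variation at most $V$, and let $\tau>0$. The set of $s$ such that $|u(s')-u(s)|>\tau|s'-s|$ for some $s'$ has outer measure at most $5V/\tau$.*

*Proof.* The closed intervals with such endpoints $s,s'$ cover the set and have length at most $V/\tau$. By Vitali's covering lemma, the fivefold enlargements of some disjoint subfamily still cover it. This subfamily has total length at most $V/\tau$. □

## 2. Non-smooth robust bi-level model

We consider the robust counterpart of the model in [20], with a cost vector $c\in\mathbb R^m$ displayed in the follower's objective:
$$(Q_c)\qquad \min_{x,y}\ F_U(x,y)\quad\text{s.t.}\quad G_i(x,\nu_i)\le0\ \ \forall\nu_i\in\Omega_i,\ i\in I,\qquad y\in\Upsilon_c(x).$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\Upsilon_c(x)$ is the solution set of
$$\min_y\ F_L(x,y)-\langle c,y\rangle\quad\text{s.t.}\quad g_j(x,y)\le0,\ \ j\in J,$$
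where $J$ is finite. The functions $F_L$ and $g_j$ are convex in $(x,y)$, and may themselves be worst cases over uncertainty sets of the follower. Each $G_i(\cdot,\nu_i)$ is convex. The sets $\Omega_i$ and the dependence of $G_i$ on $\nu_i$ are arbitrary.

Let $f$ equal $F_L$ where all $g_j\le0$, and $+\infty$ elsewhere. Put
$$\varphi_c(x)=\inf_y\{f(x,y)-\langle c,y\rangle\},\qquad \Gamma_c(x,y)=f(x,y)-\langle c,y\rangle-\varphi_c(x).$$
Let $D$ be the set of $x$ at which the follower is feasible, and let $X$ be the convex set defined by the robust upper-level constraints. The feasible set of $(Q_c)$ is
$$H=\{(x,y):\ x\in X,\ \Gamma_c(x,y)=0\}.$$
A *robust local minimizer* is a local minimizer of $F_U$ on $H$. Throughout we assume:

- **(H1)** $f$ is proper, lower semicontinuous and convex, and $|y|\le R$ on $\operatorname{dom}f$.
- **(H2)** $X$ is a nonempty compact subset of $\operatorname{int}D$.
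- **(H3)** $F_U$ is locally Lipschitz, with constant $L$ on $X\times\{|y|\le R\}$.

The inclusion in (H2) holds if the follower satisfies Slater's condition at each $x\in X$.

The function $\varphi_c$ is convex, and on $D$ the infimum defining it is attained. Directly from the definitions,
$$(p,c)\in\partial f(x,y)\iff y\in\Upsilon_c(x)\ \text{ and }\ p\in\partial\varphi_c(x).\tag{1}$$
Also $|\varphi_c-\varphi_{c'}|\le R|c-c'|$ on $D$. Hence the sets $\partial\varphi_c(x)$ are nonempty and uniformly bounded when $c$ ranges over a bounded set and $x$ over a compact subset of $\operatorname{int}D$.

### Uniform growth condition

**Definition 2.1.** Let $K\subset\operatorname{int}D$ be compact. The *condition number* $\kappa(c,K)$ is the least $\kappa\ge1$ such that
$$f(u,v)-\langle c,v\rangle\ \ge\ \varphi_c(x)+\langle p,u-x\rangle-\frac12|u-x|^2+\frac1{2\kappa}|v-y|^2\tag{2}$$
for all $x\in K$, $y\in\Upsilon_c(x)$, $p\in\partial\varphi_c(x)$ and $(u,v)\in\mathbb R^n\times\mathbb R^m$. It is $+\infty$ if no such $\kappa$ exists. The cost $c$ is *regular* if $\kappa(c,K)<\infty$ for every such $K$.

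Regularity depends only on the follower. It does not involve $F_U$, $G_i$ or $\Omega_i$.

## 3. Generic regularity

**Theorem 3.1 (Generic Uniform Growth).** *Assume (H1).*

*(a) If $f$ is definable, then every cost outside a closed definable set of dimension less than $m$ is regular.*

*(b) If $f$ is definable, there is a number $\Delta$, depending only on $f$, with the following property. Let $K\subset\operatorname{int}D$ be compact and let $C$ be an axis-parallel cube of side $\sigma$. Choose $\rho$ with $|x+p|<\rho$ for all $x\in K$, $c\in C$ and $p\in\partial\varphi_c(x)$. If $c$ is uniform on $C$ and $\tau\ge1$, then $\kappa(c,K)\le16m\tau$ outside an event of probability at most*
$$\frac{20m\Delta}{\sigma}\left(\frac R\tau+\frac{n\rho}{\sqrt\tau}\right).\tag{3}$$
*If $c$ is uniform on a grid in $C$ with $M$ points per side and spacing $\sigma/M$, the same holds with $m\Delta/M$ added to (3).*

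*If $\operatorname{epi}f$ is a coordinate projection of a subset of $\mathbb R^{n_0}$ described by $s_0\ge2$ polynomials of degree at most $d_0\ge2$, one can take $\Delta=(s_0d_0)^{n_0^{A}}$ with an absolute constant $A$.*

*(c) If $F_L$ and all $g_j$ are $C^\infty$, and all $g_j$ are negative at some common point, then almost every cost is regular.*

The proof uses the conjugate function
$$E(z,c)=\sup_{u,v}\Big\{\langle z,u\rangle+\langle c,v\rangle-\tfrac12|u|^2-f(u,v)\Big\}.$$
It is convex and $R$-Lipschitz in $c$. It is finite because $f$ has an affine minorant and $|v|\le R$. The function
$$\tfrac12|z|^2-E(z,c)=\inf_u\big\{\varphi_c(u)+\tfrac12|u-z|^2\big\}$$
is convex in $z$, so
$$E(z+u,c)+E(z-u,c)\le2E(z,c)+|u|^2.\tag{4}$$
Write $\delta_i(z,c,h)=E(z,c+he_i)+E(z,c-he_i)-2E(z,c)$.

**Lemma 3.2.** *Let $(p,c)\in\partial f(x,y)$, $z=x+p$ and $t>0$. If $\delta_i(z,c,h)\le th^2$ for all $i$ and $h$, then (2) holds for this $(x,y,p)$ with $\kappa=2mt$.*

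*Proof.* The supremum defining $E(z,c)$ is attained at $(x,y)$. Hence
$$E(z,c)=\langle z,x\rangle-\tfrac12|x|^2-\varphi_c(x),\tag{5}$$
and the convex function $r(k)=E(z,c+k)-E(z,c)-\langle y,k\rangle$ is nonnegative. Therefore $r(he_i)\le r(he_i)+r(-he_i)\le th^2$. Every $k$ is a convex combination of the points $\pm\|k\|_1e_i$, so
$$r(k)\le t\|k\|_1^2\le\tfrac\kappa2|k|^2.$$
Given $(u,v)$, take $k=(v-y)/\kappa$. Then
$$\begin{aligned}f(u,v)+\tfrac12|u|^2&\ge\langle z,u\rangle+\langle c+k,v\rangle-E(z,c+k)\\&\ge\langle z,u\rangle+\langle c,v\rangle-E(z,c)+\tfrac1{2\kappa}|v-y|^2.\end{aligned}$$
Substituting (5) and $z=x+p$ gives (2). □

**Lemma 3.3.** *Let $z,z'\in\mathbb R^n$ and $h\in\mathbb R$. If $\eta'$ is a subgradient of $s\mapsto E(z',c+se_i)$ at $s=2h$, then*
$$E(z,c+he_i)-E(z,c)\le h\eta'+\tfrac12|z'-z|^2.$$

*Proof.* Put $u=z'-z$. Use joint convexity, then the subgradient inequality, then (4):
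$$\begin{aligned}2E(z,c+he_i)&\le E(z+u,c+2he_i)+E(z-u,c)\\&\le E(z+u,c)+2h\eta'+E(z-u,c)\\&\le2E(z,c)+2h\eta'+|u|^2.\qquad\square\end{aligned}$$

*Proof of Theorem 3.1.* We begin with (b).

*Step 1: selecting bad points.* Fix $i$ and put
$$W_i(c)=\{z:\ |z|<\rho,\ \ \delta_i(z,c,h)>8\tau h^2\text{ for some }h\},\qquad B_i=\{c\in\mathbb R^m:\ W_i(c)\neq\emptyset\}.$$
These sets are open. If $c\in C$ lies in no $B_i$, Lemma 3.2 gives $\kappa(c,K)\le16m\tau$. It remains to estimate the size of $B_i$.

For $c\in B_i$, the points at maximal distance from $\mathbb R^n\setminus W_i(c)$ form a nonempty compact subset of $W_i(c)$. Let $\zeta(c)$ be its lexicographically least point. Put $\zeta(c)=0$ for $c\notin B_i$. For every $c$, let $\eta(c)$ be the right derivative of $s\mapsto E(\zeta(c),c+se_i)$ at $0$. Then $|\zeta|<\rho$ and $|\eta|\le R$.

These objects are definable jointly in $(c,\rho,\tau)$. Thus there is $\Delta$, depending only on $f$, such that on every line parallel to $e_i$:

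- $B_i$ is a union of at most $\Delta$ intervals;
- each of $\eta,\zeta_1,\dots,\zeta_n$ has at most $\Delta$ intervals of monotonicity.

Count the variation within these intervals and between consecutive ones. On each such line, $\eta$ then has variation at most $4\Delta R$, and $\zeta$ has variation at most $4n\Delta\rho$.

*Step 2: the selection moves fast at every bad cost.* Let $c\in B_i$ and $z=\zeta(c)$. Choose $h\ne0$ with $\delta_i(z,c,h)>8\tau h^2$. After replacing $h$ by $-h$ if necessary,
$$E(z,c+he_i)-E(z,c)-h\eta(c)>4\tau h^2.$$
Put $c'=c+2he_i$. Lemma 3.3, with $z'=\zeta(c')$ and $\eta'=\eta(c')$, gives
$$4\tau h^2<h\big(\eta(c')-\eta(c)\big)+\tfrac12|\zeta(c')-\zeta(c)|^2.$$
Consequently,
$$|\eta(c')-\eta(c)|>\tau|c'-c|\qquad\text{or}\qquad|\zeta(c')-\zeta(c)|>\sqrt\tau\,|c'-c|.$$
By Lemma 1.3, $B_i$ meets every line parallel to $e_i$ in a set of length at most $20\Delta(R/\tau+n\rho/\sqrt\tau)$. Fubini's theorem and summation over $i$ give (3). An interval of length $\lambda$ contains at most $\lambda M/\sigma+1$ grid points, which gives the discrete version.

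*Step 3: the size of $\Delta$.* The objects of Step 1 are obtained from $\operatorname{epi}f$ by a fixed number of suprema, infima, limits and lexicographic minima. Lexicographic comparison is quantifier-free. They are therefore described by formulas with an absolutely bounded number of quantifier blocks, $O(n_0)$ variables, and $O(s_0+n_0)$ polynomials of degree $O(d_0)$.

On a given line, the same is true of the finite set of points near which one of the functions $\eta,\zeta_j$ is neither constant nor strictly monotone. Between consecutive points of this set, that function is monotone. Lemma 1.2 gives the stated bound and completes (b).

(a) The sets
$$K_k=\{x:\ |x|\le k,\ \ x+u\in\operatorname{cl}D\text{ whenever }|u|\le1/k\},\qquad k\ge1,$$
form an increasing definable family of compact subsets of $\operatorname{int}D$. Every compact subset of $\operatorname{int}D$ lies in one of them. Hence the set of non-regular costs is definable. Apply (b) with integer $k$ and countably many cubes covering $\mathbb R^m$, and let $\tau\to\infty$. This shows that the set is null, so its closure has dimension less than $m$.

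(c) For $S\subseteq J$, define on $\mathbb R^n\times\mathbb R^m\times\mathbb R^S$ the map
$$\Psi_S(x,y,\lambda)=\nabla_yF_L(x,y)+\sum_{j\in S}\lambda_j\nabla_yg_j(x,y).$$
By Sard's theorem, almost every $c$ is a regular value of every $\Psi_S$. Fix such a $c$ and suppose that $\kappa(c,K)=\infty$. For each $k\ge2$ there are $w_k=(x_k,y_k)$ with $x_k\in K$, a subgradient $(p_k,c)\in\partial f(w_k)$, and $d_k=(a_k,b_k)$ such that
$$\beta_k(d_k)+\tfrac12|a_k|^2<|b_k|^2/k^2,$$
where $\beta_k(d)=f(w_k+d)-f(w_k)-\langle(p_k,c),d\rangle\ge0$. Here $0<|b_k|\le2R$.

Replace $d_k$ by $d_k/k$. Since $\beta_k$ is convex and $\beta_k(0)=0$, we obtain along a subsequence
$$d_k\to0,\qquad\beta_k(d_k)=o(|d_k|^2),\qquad d_k/|d_k|\to(0,b),\quad|b|=1.$$
By Slater's condition there are multipliers $\lambda^k\ge0$ with $\lambda^k_jg_j(w_k)=0$ and $(p_k,c)=\nabla\mathcal L_k(w_k)$, where $\mathcal L_k=F_L+\sum_j\lambda_j^kg_j$. The gradient inequality for $\mathcal L_k$, evaluated at the Slater point, shows that $\lambda^k$ is bounded. Pass to limits $w_k\to w$ and $\lambda^k\to\lambda$. Put $\mathcal L=F_L+\sum_j\lambda_jg_j$ and $S=\{j:\lambda_j>0\}$. We have
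$$\beta_k(d_k)=\big[\mathcal L_k(w_k+d_k)-\mathcal L_k(w_k)-\langle\nabla\mathcal L_k(w_k),d_k\rangle\big]+\sum_j\lambda_j^k|g_j(w_k+d_k)|.$$
Every term on the right is nonnegative, so each is $o(|d_k|^2)$.

The bracket gives $\langle\nabla^2\mathcal L(w)(0,b),(0,b)\rangle=0$. By full convexity the Hessian is positive semidefinite, so $\nabla^2\mathcal L(w)(0,b)=0$. For $j\in S$ we have $g_j(w_k)=0$ eventually, and the sum gives $\langle\nabla_yg_j(w),b\rangle=0$. Thus $b$ is orthogonal to the range of the derivative of $\Psi_S$ at $(w,\lambda_S)$. Since $\Psi_S(w,\lambda_S)=c$, this contradicts the choice of $c$. □

**Theorem 3.4 (Stability and Reformulation).** *Assume (H1) and (H2), and let $\kappa=\kappa(c,X)<\infty$. Let $P$ bound the subgradients of $\varphi_c$ on $X$. Then the following hold for all $x,x'\in X$.*

*(i) $\Upsilon_c(x)$ is a single point $y_c(x)$, and $\Gamma_c(x,v)\ge|v-y_c(x)|^2/(2\kappa)$ for all $v$.*

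*(ii) If $v$ is an $\varepsilon$-optimal response to $x$ for any cost $c'$, then $|v-y_c(x)|\le2\kappa|c'-c|+\sqrt{2\kappa\varepsilon}$.*

*(iii) $|y_c(x)-y_c(x')|^2\le\kappa\big(2P|x-x'|+|x-x'|^2\big)$.*

*(iv) For each $z\in\mathbb R^n$, the convex program*
$$\min_{x\in X,\ y}\ f(x,y)-\langle c,y\rangle+\tfrac12|x-z|^2$$
*has a unique solution $\Theta(z)$. The map $\Theta$ is $\sqrt{1+\kappa}$-Lipschitz and maps $\mathbb R^n$ onto $H$. Thus $(Q_c)$ is equivalent to minimizing $F_U\circ\Theta$ over $\mathbb R^n$.*

*Proof.* Taking $u=x$ in (2) gives (i). In (ii) we have $\Gamma_c(x,v)\le\varepsilon+|c'-c|\,|v-y_c(x)|$, and we combine this with (i).

Let $p\in\partial\varphi_c(x)$ and $p'\in\partial\varphi_c(x')$. Write (2) at each of the two responses, evaluate it at the other, and add. The result is
$$|y_c(x)-y_c(x')|^2\le\kappa\big(\langle p-p',x-x'\rangle+|x-x'|^2\big),\tag{6}$$
which gives (iii).

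In (iv), $x$ is the unique minimizer of $\varphi_c+\frac12|\cdot-z|^2$ on $X$, and $y=y_c(x)$. Since $\varphi_c$ is continuous near $X$, this minimizer is characterized by
$$z\in x+\partial\varphi_c(x)+N(X,x).\tag{7}$$
In particular, $\Theta$ is onto $H$. For two points $z,z'$, monotonicity of $\partial\varphi_c$ and of the normal cone, together with (6), gives
$$\langle z-z',x-x'\rangle\ge\max\big\{|x-x'|^2,\ |y_c(x)-y_c(x')|^2/\kappa\big\}.$$
Hence $|x-x'|\le|z-z'|$ and $|y_c(x)-y_c(x')|\le\sqrt\kappa\,|z-z'|$. □

The substitution (7) is Minty's [17]. The point of (iv) is that $y$ is Lipschitz too, although the proximal term involves only $x$.

**Remark 3.5.** Suppose the follower acts after observing an uncertain parameter $\nu\in\Omega$, and its data are convex in $(x,\nu,y)$. Theorem 3.1 applies with $(x,\nu)$ in place of $x$. If $c$ is regular and $X\times\Omega$ is a compact subset of $\operatorname{int}D$, the proofs of (i)–(iii) show that the response is unique and continuous over all decisions and scenarios.

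### 3.1. Limits of the theorem

**Example 3.6 (Convexity in $y$ is not enough).** Let $F_L=xy$ with $|y|\le1$. For every $c$ we have $\Upsilon_c(c)=[-1,1]$.

**Example 3.7 (Full convexity alone is not enough).** This example adapts Whitney's construction [23]; see [19] for the link between segments on convex surfaces and critical values. Fix a bijection $\iota:\{0,1\}^3\to\{0,\dots,7\}$. For a sequence $\epsilon_k\in\{0,1\}^3$, put
$$a=\sum_{k\ge1}(2/5)^k\epsilon_k,\qquad\psi(a)=\sum_{k\ge1}8^{-k}\iota(\epsilon_k).$$
The points $a$ form a compact set $\Omega\subset\mathbb R^3$. If two sequences first differ at index $k$, then $|a-a'|\ge\frac13(2/5)^k$ and $|\psi(a)-\psi(a')|\le8^{1-k}$. Thus $\psi$ is well defined, maps $\Omega$ onto $[0,1]$, and satisfies $|\psi(a)-\psi(a')|\le72|a-a'|^2$. Consider the robust linear follower
$$F_L(x,y)=\max_{a\in\Omega}\big\{72(2\langle a,x\rangle-|a|^2)+y\psi(a)\big\},\qquad0\le y\le1.$$
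For $a\in\Omega$ we have $F_L(a,y)=72|a|^2+y\psi(a)$. Hence every $c\in[0,1]$ admits an $a$ with $\Upsilon_c(a)=[0,1]$.

**Example 3.8 (The Hölder exponent is optimal).** Let
$$F_L=\tfrac12y^2+x_2^2+|x_1-x_2y|,\qquad|y|\le2.$$
This is a maximum of two convex quadratics. For all $|c|<1$ and $0<t<1$, we have $y_c(ct,t)=c$ and $y_c(ct+t^2,t)=c+t$.

**Example 3.9 (The order $\tau^{-1/2}$ in (3) is optimal).** Let $F_L=|x+\varepsilon y|$ with $|y|\le1$ and $0<\varepsilon<1$. Take $K=\{0\}$ and $C=[-1,1]$, so that $\Delta,R,\rho$ can be chosen independently of $\varepsilon$. For $|c|<\varepsilon$, insert $y=0$, $p=c/\varepsilon$ and $(u,v)=(-\varepsilon,1)$ in (2). This gives $\kappa(c,K)\ge\varepsilon^{-2}$ with probability at least $\varepsilon$.

## 4. Necessary and sufficient conditions

In this section and the next, we assume (H1)–(H3) and $\kappa=\kappa(c,X)<\infty$. For the followers of Theorem 3.1, the last assumption holds for almost every $c$, whatever the leader's data.

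Let $f_X$ equal $f$ when $x\in X$, and $+\infty$ otherwise. It contains the follower's data and all robust constraints. Multiplier rules of the following kind are usually derived from an assumed calmness condition, as in [10,24]. Here calmness follows from (2).

**Theorem 4.1 (Necessary Condition).** *Let $\hat w=(\hat x,\hat y)$ be a robust local minimizer. For every $\hat\pi\in\partial\varphi_c(\hat x)+N(X,\hat x)$, there is $\mu\in\mathbb R^m$ with $|\mu|\le2\kappa L$ such that*
$$0\in\partial F_U(\hat w)+\partial^2f_X\big(\hat w\,|\,(\hat\pi,c)\big)(0,\mu).\tag{8}$$

*Proof.* By (1), $(\hat\pi,c)\in\partial f_X(\hat w)$. Take any $(\pi',c')\in\partial f_X(x',y')$, and put
$$z=x'+\pi',\qquad(x,y)=\Theta(z),\qquad\pi=z-x.$$
By (7), (2) and $x'\in X$,
$$f(x',y')-f(x,y)\ge\langle\pi,x'-x\rangle+\langle c,y'-y\rangle-\tfrac12|x'-x|^2+\tfrac1{2\kappa}|y'-y|^2.$$
The subgradient inequality at $(x',y')$ bounds the left side above by $\langle\pi',x'-x\rangle+\langle c',y'-y\rangle$. Since $\pi-\pi'=x'-x$, we obtain
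$$\tfrac12|x'-x|^2+\tfrac1{2\kappa}|y'-y|^2\le\langle c'-c,y'-y\rangle.$$
As $\kappa\ge1$, the point $(x,y)\in H$ lies within $2\kappa|c'-c|$ of $(x',y')$. Therefore $(\hat x,\hat y,\hat\pi,c)$ is a local minimizer of
$$F_U(x',y')+2\kappa L|c'-c|$$
on the closed set $\operatorname{gph}\partial f_X$. Fermat's rule and the sum rule for Lipschitz functions [18] give $\xi\in\partial F_U(\hat w)$ and $|\mu|\le2\kappa L$ such that $(-\xi,-(0,\mu))$ is normal to this graph. This is (8). □

RCQ asks that a first-order approximation of $H$ lie in its tangent cone. The statement that holds generically is of second order. For $\hat w\in H$, let $\mathcal A(\hat w)$ be the set of directions $d$ for which there are $t_k\downarrow0$ and $d_k\to d$ with
$$\hat w+t_kd_k\in X\times\mathbb R^m,\qquad\Gamma_c(\hat w+t_kd_k)=o(t_k^2).$$

**Theorem 4.2 (Sufficient Conditions).** *Let $\hat w\in H$.*

*(i) The point $\hat w$ is a robust local minimizer if and only if every $z\in\Theta^{-1}(\hat w)$ is a local minimizer of $F_U\circ\Theta$.*

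*(ii) $T(H,\hat w)=\mathcal A(\hat w)$.*

*(iii) Let $F_U$ be directionally differentiable at $\hat w$. Then $F_U'(\hat w;\cdot)\ge0$ on $\mathcal A(\hat w)$ is necessary for robust local optimality. Strict inequality on $\mathcal A(\hat w)\setminus\{0\}$ holds if and only if there is $\alpha>0$ with $F_U(w)\ge F_U(\hat w)+\alpha|w-\hat w|$ for all $w\in H$ near $\hat w$.*

*Proof.* (i) Necessity follows from the continuity of $\Theta$. Conversely, suppose that $(x_k,y_k)\to\hat w$ in $H$ with smaller objective values. Choose $p_k\in\partial\varphi_c(x_k)$. The bounded sequence $x_k+p_k$ has a cluster point in $\Theta^{-1}(\hat w)$, and this point is not a local minimizer.

(ii) The inclusion $T(H,\hat w)\subseteq\mathcal A(\hat w)$ is immediate. If $d\in\mathcal A(\hat w)$, Theorem 3.4(i) gives $\operatorname{dist}(\hat w+t_kd_k,H)=o(t_k)$, so $d$ is tangent.

(iii) Since $F_U$ is Lipschitz, its difference quotients along $\hat w+t_kd_k$ converge to $F_U'(\hat w;d)$. With (ii), this proves the necessary condition and shows that linear growth implies strict inequality. If linear growth fails, there are $w_k\to\hat w$ in $H$ with $F_U(w_k)-F_U(\hat w)<|w_k-\hat w|/k$. A cluster point $d$ of $(w_k-\hat w)/|w_k-\hat w|$ is a unit tangent vector with $F_U'(\hat w;d)\le0$. □

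### 4.1. Application of the necessary condition

**Example 4.3.** Let $|c|<1$ and
$$F_U=x^2+y,\qquad G(x,\nu)=\nu x-1,\ \ \nu\in[-1,1],\qquad F_L=\tfrac12(y-x)^2,\ \ |y|\le3.$$
Then $X=[-1,1]$ and $y_c(x)=x+c$. The minimizer is $\hat w=(-\frac12,c-\frac12)$, and no constraint of either player is active there.

Since $\Gamma_c=\frac12(y-x-c)^2$ has zero gradient at $\hat w$, RCQ would require $T(H,\hat w)=\mathbb R^2$, which is false. The KKT condition of [20] also fails, since it would require $\nabla F_U(\hat w)=0$. In contrast, (8) reads
$$(-1,1)+\nabla^2F_L\,(0,\mu)=(-1-\mu,\ 1+\mu)=0,$$
and holds with $\mu=-1$.

## 5. Robust bi-level dual

We attach a multiplier $\gamma$ to the value function constraint:
$$\text{(RBD)}\qquad\sup_{\gamma>0}\ \theta(\gamma),\qquad\theta(\gamma)=\min_{x\in X,\ y}\big\{F_U(x,y)+\gamma\Gamma_c(x,y)\big\}.$$
By compactness, the minimum is attained at some $(x_\gamma,y_\gamma)$. Replacing $\varphi_c$ by a supporting affine function at $x_\gamma$ shows that
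$$0\in\partial F_U(x_\gamma,y_\gamma)+\gamma\big(\partial f_X(x_\gamma,y_\gamma)-(p,c)\big)\qquad\text{for all }p\in\partial\varphi_c(x_\gamma).$$
This is the stationarity constraint of the Mond-Weir dual in [20], with the ordinary constraints absorbed in $f_X$. No generalized convexity of $F_U$ or $\Gamma_c$ is needed below.

**Theorem 5.1 (Weak and Strong Duality).** *Let $v^*$ be the optimal value of $(Q_c)$. For every $\gamma>0$,*
$$\theta(\gamma)\le v^*\le F_U\big(x_\gamma,y_c(x_\gamma)\big)\le\theta(\gamma)+\frac{\kappa L^2}{2\gamma}.$$
*In particular, there is no duality gap.*

*Proof.* The first inequality holds because $\Gamma_c=0$ on $H$, and the second by feasibility. For the third, put $r=|y_\gamma-y_c(x_\gamma)|$. By Theorem 3.4(i),
$$F_U\big(x_\gamma,y_c(x_\gamma)\big)-\theta(\gamma)\le Lr-\frac{\gamma r^2}{2\kappa}\le\frac{\kappa L^2}{2\gamma}.\qquad\square$$

The content of the theorem is the rate, which is optimal: in Example 4.3, $\theta(\gamma)=v^*-1/(2\gamma)$ for $\gamma\ge1$. At an exceptional cost it can be much worse. For $F_L=|y|^k$ on $|y|\le1$, with $k>2$, $F_U=y$ and $c=0$, the gap has order $\gamma^{-1/(k-1)}$.

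## 6. Ellipsoidal uncertainty

Consider the following class (E) of rational instances. The leader minimizes a linear function of $(x,y)$, with $x$ in a nonempty polytope $X$ whose description includes box bounds. The follower maximizes $\langle c,y\rangle$ subject to box bounds on $y$ and to linear constraints on $w=(x,y)$ whose coefficients range over ellipsoids. Their robust counterparts are exactly the constraints
$$|A_jw+a_j|\le\langle b_j,w\rangle+\beta_j.\tag{9}$$
Let $\ell$ be the encoding length. We require a uniform Slater condition: for each $x\in X$, some $y$ satisfies all the follower's constraints with slack at least $2^{-\ell}$.

Beck *et al.* [4] used repeated squaring to show that tiny lower-level errors can ruin a bi-level solution. Part (a) below uses the same device. Part (b) shows that within (E) this behaviour is exceptional. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the complexity class of the existential theory of the reals.

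**Theorem 6.1.**

*(a) It is $\exists\mathbb R$-hard to distinguish instances of (E) with value at most $3/8$ from those with value at least $1/2$, however the follower breaks ties.*

*(b) There is a randomized algorithm that, given an instance of (E) and an integer $k\ge1$, runs in time polynomial in $\ell$ and $k$. It draws $\tilde c$ uniformly from a grid in $c+[0,2^{-k}]^m$ and constructs an ordinary linear follower with variables $(y,y')$. With probability at least $1-2^{-k}$, the following hold for every $x\in X$:*

- *the robust follower with cost $\tilde c$ has a unique response $y_{\tilde c}(x)$;*
- *the linear follower has an optimal response, and each one satisfies $|y-y_{\tilde c}(x)|\le2^{-k}$.*

The decision version of optimistic bi-level linear programming is in NP [8]. Hence a deterministic polynomial-time construction as in (b), without the perturbation, would imply $\mathrm{NP}=\exists\mathbb R$.

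*Proof.* (a) By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $X=[\frac12,2]^n$. Rewrite each product equation as $(x_i+x_j)^2-(x_i-x_j)^2-4=0$. Introduce a variable $s_h$ for each square $\lambda_h(x)^2$ that occurs. The residuals become affine functions $r_j(x,s)$, in which each $s_h$ has coefficient $0$ or $\pm1$. Let $r(x)$ be the largest absolute residual when all $s_h=\lambda_h(x)^2$.

By [12], a positive minimum on $X$ of an integer polynomial of degree at most four is at least $2^{-2^{q'}}$, with $q'$ polynomial in the input size. Apply this to the sum of squared residuals. We obtain a polynomially bounded $q\ge1$ such that, with $\chi=2^q$, an unsolvable system has $r(x)\ge2^{-\chi}$ on $X$.

The follower minimizes $2\sum_hs_h+t+v_q$ subject to
$$s_h\ge\lambda_h(x)^2,\qquad t\ge\pm r_j(x,s),\qquad t\ge u_q,$$
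$$u_1\ge\xi^2,\qquad v_1\ge\Big(\frac{1-\xi}3\Big)^2,\qquad u_{i+1}\ge u_i^2,\quad v_{i+1}\ge v_i^2\quad(i<q),$$
with $\xi\in[0,1]$ and all other variables in $[-100,100]$. The leader minimizes $\xi$. A constraint $a^2\le b$ has the form (9), namely $|(2a,b-1)|\le b+1$. The choice $\xi=u_i=v_i=\frac12$, $s_h=\lambda_h(x)^2+1$, $t=50$ has slack at least $1/36$. So the instance belongs to (E).

Suppose the $s_h$ exceed their lower bounds by a total of $\delta>0$. Lowering them saves $2\delta$ and forces $t$ up by at most $\delta$. Hence every optimal response has $s_h=\lambda_h(x)^2$, and its component $\xi$ minimizes
$$\max\{r(x),\xi^\chi\}+\Big(\frac{1-\xi}3\Big)^\chi\qquad\text{over }[0,1].$$
If $r(x)=0$, comparison with $\xi=\frac14$ gives $\xi\le2^{1/\chi}/4<3/8$. If $r(x)\ge2^{-\chi}$, the function is strictly decreasing on $[0,\frac12]$, so $\xi\ge\frac12$. This proves (a).

(b) Here $f$ is the indicator function of a set described by $O(\ell)$ polynomials of degree at most two, and $R=2^{O(\ell)}$. By the Slater condition, $D$ contains a ball of radius $r_0=2^{-O(\ell)}$ about each point of $X$. Since $|\varphi_{\tilde c}|\le R|\tilde c|$ on $D$, its subgradients on $X$ have norm at most $2R|\tilde c|/r_0$.

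Thus Theorem 3.1(b) applies with $\sigma=2^{-k}$, $\rho=2^{O(\ell)}$ and $\log\Delta$ polynomial in $\ell$. Choose $\tau$ and $M$ to be powers of two with sufficiently large exponents, polynomial in $\ell$ and $k$. Then, with probability at least $1-2^{-k}$,
$$\kappa(\tilde c,X)\le\bar\kappa:=16m\tau.$$
Assume that this event occurs. Uniqueness follows from Theorem 3.4.

By Ben-Tal and Nemirovski [5], in the rational form of Kocuk [15], one can construct a polyhedron whose projection lies between the cones $\{|u|\le t\}$ and $\{|u|\le(1+\varepsilon)t\}$. The construction takes time polynomial in the dimension and $\log(1/\varepsilon)$. Replace each constraint (9) in this way, keeping the box bounds and the objective $\langle\tilde c,y\rangle$. The resulting linear follower is feasible and has a bounded objective.

Let $y$ come from an optimal response of this follower at $x\in X$. Then $\langle\tilde c,y\rangle\ge\langle\tilde c,y_{\tilde c}(x)\rangle$. Moreover, $y$ violates (9) by at most $\varepsilon T$, where $T=2^{O(\ell)}$ bounds the right sides. Let $y^\circ$ be a Slater point at $x$, and take $\varepsilon$ so small that $\alpha=2^\ell\varepsilon T\le1$. Then $v=(1-\alpha)y+\alpha y^\circ$ is feasible for the robust follower, and
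$$|v-y|\le2R\alpha,\qquad\Gamma_{\tilde c}(x,v)\le2R\alpha|\tilde c|.$$
Theorem 3.4(i) gives
$$|y-y_{\tilde c}(x)|\le2R\alpha+2\sqrt{\bar\kappa R\alpha|\tilde c|}.$$
This is at most $2^{-k}$ for a choice of $\varepsilon$ with $\log(1/\varepsilon)$ polynomial in $\ell$ and $k$. □

## 7. Results and conclusion

Under (H1)–(H3), a fully convex follower that is definable, or $C^\infty$ with a Slater point, is well posed at every leader decision for almost every cost. The same costs work for every leader objective and every family of upper-level uncertainty sets satisfying these assumptions. For them, RCQ can be replaced by a second-order condition that holds automatically, which yields a multiplier rule, sufficient conditions and a sharp duality rate. The examples show that neither joint convexity nor the restriction on the follower's data can simply be dropped.

The results do not decide whether a prescribed cost is regular. In the semialgebraic case it is the logarithm of the condition number that is polynomially bounded, and the linear problem produced by Theorem 6.1 still belongs to an NP-hard class.

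## 8. Future directions

It would be useful to identify followers whose condition number is itself polynomially bounded with high probability. A second question is when the second-order term in (8) splits into separate multipliers for individual worst-case scenarios. Finally, each evaluation of $\Theta$ is a single convex program, so methods for unconstrained Lipschitz minimization could be tested on robust BLPPs.
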